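# Tight Bounds on the Performance of an Algorithm Configurator for Standard Bit Mutation on LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Oliveto and Sudholt proved that the configurator ParamRLS-F finds the best mutation rate $\chi/n$ of the (1+1) EA on LeadingOnes. Their theorem covers the grid $\chi\in\{0.1,\dots,3.0\}$ and a computer-generated list of ranges of cutoff times, all at least quadratic in $n$. In this paper we analyse every cutoff time $\kappa\ge1$, every number $r$ of runs per comparison, and every grid spacing $1/d$ with $d$ polynomial in $n$. We give the parameter landscape in closed form. Unless the two best configurations differ only by lower-order terms, we prove upper and lower bounds on the failure probability whose exponents match up to a constant factor. For each fixed grid this characterises the cutoff times at which tuning succeeds with overwhelming probability. For fine grids it gives a threshold at $d\approx(rn)^{1/4}$. Finally, we prove that once $d$ exceeds a constant multiple of $n$, no number of runs lets ParamRLS-F reliably return the rate with the smallest expected optimisation time.

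## 1 Introduction

The performance of a search heuristic depends on its parameters, and these are now often set by an automatic configurator. The configurator has settings of its own. Its user must decide how long each test run lasts, how often it is repeated, and how finely a continuous parameter is discretised.

Kleinberg *et al.* [12] studied configurators in the worst case, whereas experiments by Pushak and Hoos [15] suggest that practical parameter landscapes are often unimodal. Hall, Oliveto and Sudholt [6] began the runtime analysis of configurators on specific problems. They introduced ParamRLS-F, a local search that compares configurations by the fitness reached within a cutoff time $\kappa$.

The closest work to ours is their analysis of standard bit mutation [7]. For LeadingOnes and the grid $\{0.1,0.2,\dots,3.0\}$, they show that ParamRLS-F returns the best rate with overwhelming probability (w.o.p.), that is, with probability $1-\exp(-n^{\Omega(1)})$. The expected number of comparisons needed to find it is essentially at most twice the grid size. The proof iterates recurrences by computer. It excludes all $\kappa<0.00003n^2$ and several further intervals of length $\Theta(n^2)$. The authors expect the result to extend to every constant discretisation factor, but leave this unproved.

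Later work gives general lower bounds for configurators that compare optimisation times [5, 9], and a faster search operator for landscapes known to be approximately unimodal [8]. To our knowledge, the LeadingOnes theorem has not been extended to general grids or to subquadratic cutoff times, and no converse is known.

Our aim is to determine when ParamRLS-F solves this problem. Theorem 3.3 shows that its failure probability is governed by one explicit signal-to-noise ratio. We obtain the following consequences.

* **Every fixed grid.** With one run per comparison, the best rate is returned w.o.p. if and only if $\kappa\ge n^{1+\Omega(1)}$ and $\kappa$ is at distance at least $n^{3/2+\Omega(1)}$ from finitely many switching times. Near a switching time, one of the two tied rates is returned. With $n^{2+\varepsilon}$ runs, even $\kappa=1$ suffices (Corollary 3.6).
* **Fine grids.** If the optimal rate is inside the parameter range and not close to a midpoint between two grid values, the failure probability is $\exp(-\Theta(rn/d^4))$ (Corollary 3.7).
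* **A limit for any number of runs.** For $d\ge Cn$ and large cutoff times, the rate with the smallest expected optimisation time loses to a neighbour more often than it wins (Theorem 3.8).

We build on the exact runtime distribution for LeadingOnes [1, 2, 3]. Turning runtime tail bounds into fixed-budget bounds is an idea of Doerr, Jansen, Witt and Zarges [3]. The logarithmic fitness profile for rate $1/n$ appears in the work of Kötzing and Witt [13], and the runtime is known to be asymptotically normal [11, 14].

Such results separate configurations whose performance differs by more than the noise. On fine grids and at small cutoff times, however, the advantage of the better configuration can be far below the error of a normal approximation. Our main technical contribution, Lemma 3.4, determines the order of this advantage. It uses a coupling for short runs and the classical Fourier method [4, Ch. XVI] for long runs. The proofs omitted from Section 3 are in the appendix.

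## 2 Preliminaries

We describe the configuration problem, the configurator and the target algorithm in turn. The setting is that of [7].

### 2.1 The Algorithm Configuration Problem

Fix an integer $\phi\ge1$. For an integer *discretisation factor* $d$, the parameter space is the grid $\mathcal G=\{1/d,2/d,\dots,\phi\}$. Values at distance $1/d$ are *neighbours*. We assume that $d\phi\ge2$, that $d$ is bounded by a polynomial in $n$, and that $n$ is large enough. The cutoff time $\kappa$ and the number of runs $r$ are arbitrary positive integers. We write
$$\alpha=\kappa/n^2\qquad\text{and}\qquad \bar y=\min\{y,1\}\ \text{ for any quantity }y.$$

The letters $c,C$ denote positive constants that may change between occurrences. They, and all implicit constants, may depend on $\phi$ but not on $n,\kappa,r,d$ or the configurations, unless these are explicitly fixed. We write $X=\Theta(X')$ if $X$ equals $X'$ times a factor in $[c,C]$. In particular, the two sides have the same sign.

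### 2.2 The Configurator: ParamRLS-F

ParamRLS-F starts at a uniformly random grid value. In each step it proposes to add or subtract $1/d$, each with probability $1/2$. A proposal outside $\mathcal G$ is rejected. Otherwise the current and the proposed value are compared, and the winner is kept.

A *comparison* consists of $r$ runs. In each run both configurations are executed for $\kappa$ iterations, and all executions are independent. Let $F$ be the final fitness of an execution and $\tau$ the time at which it was first reached. The run is won by the configuration whose *outcome* $Z=(F,-\tau)$ is lexicographically larger, and by neither if the outcomes are equal. The configuration with more wins takes the comparison. A fair coin decides a draw.

### 2.3 The Target Algorithm and Problem Class

The (1+1) EA starts from a uniformly random string in $\{0,1\}^n$. In each iteration it flips every bit independently with probability $p=\chi/n$, and keeps the result unless the fitness decreases. The fitness is $\mathrm{LO}(x)=\sum_{i=1}^n\prod_{j\le i}x_j$. By symmetry, the other instances of the LeadingOnes class behave identically.

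The bits after the first zero remain uniformly random. This has the following known consequence, shown in the proof of Theorem 3 of [2], following [1, 3].

**Lemma 2.1.** *Let $D_j$ be the number of iterations that start at fitness $j$, for $0\le j<n$. The $D_j$ are independent. Each is $0$ with probability $1/2$, and is otherwise geometric on $\{1,2,\dots\}$ with parameter $q_j=p(1-p)^j$.*

Fitness at least $k$ is therefore reached at time $T_k=D_0+\dots+D_{k-1}$. Let $\mu_k(\chi)$ and $\sigma_k^2(\chi)$ be its mean and variance, and let $\Phi$ be the standard normal distribution function. The variables $pD_j$ have variance $\Theta(1)$ and uniformly exponential tails. Bernstein's inequality [16, Section 2.8] and the Berry–Esseen theorem [4, XVI.5] thus give, for $w>0$ and all $t$,
$$\Pr(p|T_k-\mu_k|\ge w)\le2e^{-cw^2/(k+w)},\qquad
\Big|\Pr(T_k\le t)-\Phi\Big(\frac{t-\mu_k}{\sigma_k}\Big)\Big|\le\frac C{\sqrt k}.\tag{1}$$

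## 3 Tuning the (1+1) EA for LeadingOnes

We first describe the parameter landscape. Put
$$g(x)=\frac{e^x-1}{2x^2},\qquad \psi(x)=\frac{xg'(x)}{g(x)}=\frac{x}{1-e^{-x}}-2.$$
We have $\psi(0+)=-1$ and $1/2\le\psi'\le1$. Hence $g$ has a unique minimiser $u=1.5936\ldots$, with value $\alpha_0=g(u)\approx0.77207$. These are the constants of the best static rate and its runtime [1].

Define the *score* of an execution as $Y=F/n$ if $F<n$, and $Y=1+\ln(\kappa/\tau)$ if $F=n$. A strictly higher score wins the run. The cutoff time needed for score $y$ is about $n^2h(\chi,y)$, where
$$h(\chi,y)=y^2g(\chi y)\quad(0<y\le1),\qquad h(\chi,y)=e^{y-1}g(\chi)\quad(y\ge1).$$
Solving $h(\chi,y)=\alpha$ for $y$ gives the *landscape*
$$\ell(\chi)=\begin{cases}\ln(1+2\alpha\chi^2)/\chi&\text{if }\alpha\le g(\chi),\\ 1+\ln(\alpha/g(\chi))&\text{otherwise.}\end{cases}$$
Let $\chi_{\rm opt}$ maximise $\ell$ on $\mathcal G$, and define the *gap*
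$$\gamma=\ell(\chi_{\rm opt})-\max\{\ell(\chi):\chi\in\mathcal G,\ \chi\ne\chi_{\rm opt}\}.$$

We will need a few identities. The derivative $\partial_y\ln h$ equals $(2+\psi(\chi y))/y$ for $y<1$ and $1$ for $y>1$. Thus
$$\chi\,\partial_\chi\ln h=\psi(\chi\bar y),\qquad 1/\bar y\le\partial_y\ln h\le(1+\phi)/\bar y.\tag{2}$$
For two configurations $a,b$ let
$$\Lambda_{ab}(y)=\ln\frac{h(b,y)}{h(a,y)}=\int_a^b\psi(\chi\bar y)\,\frac{d\chi}{\chi}.$$
Since $h(a,\ell(a))=h(b,\ell(b))$,
$$\Lambda_{ab}(\ell(a))=\int_{\ell(b)}^{\ell(a)}\partial_y\ln h(b,y)\,dy,\qquad
\Lambda_{ab}(\ell(b))=\int_{\ell(b)}^{\ell(a)}\partial_y\ln h(a,y)\,dy.\tag{3}$$

Next, $\mathrm E D_j=1/(2q_j)$ and $\operatorname{Var}D_j=3/(4q_j^2)-1/(2q_j)$. Summing geometric series gives
$$\frac{p\mu_{ny}}n=\frac{(1-p)\big((1-p)^{-ny}-1\big)}{2\chi},\qquad
\frac{p^2\sigma_{ny}^2}n=\frac{3(1-p)^2\big((1-p)^{-2ny}-1\big)}{4\chi(2-p)}-\frac{p^2\mu_{ny}}n.\tag{4}$$
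We use (4) for all real $y\in[0,1]$. Both expressions are analytic in $(\chi,y,1/n)$ near $[0,\phi]\times[0,1]\times\{0\}$, so their derivatives of any fixed order are bounded. At $1/n=0$ they equal $\chi h(\chi,y)$ and $3(e^{2\chi y}-1)/(8\chi)$. In particular, for $c\le y\le1$,
$$\ln\frac{\mu_{ny}(b)}{\mu_{ny}(a)}=\Lambda_{ab}(y)+O(|a-b|/n).\tag{5}$$

The next two lemmas say that $\ell$ is unimodal and predicts the score. Write $\nu(\chi)=\min\{n,\kappa\chi/n\}$.

**Lemma 3.1.** *The following hold for $0<\chi\le\phi$.*

1. *$n\bar\ell(\chi)=\Theta(\nu(\chi))$.*
2. *Except at two points at most, $\ell'(\chi)=\Theta\big(\min\{\alpha,1/\chi\}\,(u-\chi\bar\ell(\chi))\big)$. The function $\ell$ is strictly increasing to the left, and strictly decreasing to the right, of*
$$\chi^*=u\cdot\max\{1,\sqrt{\alpha_0/\alpha}\}.$$
3. *Walk along the grid away from $\chi_{\rm opt}$, and call the decrease of $\ell$ in one step a drop. Each drop is $O(1)$ and is at least $c$ times every earlier drop. In particular, it is at least $c\gamma$.*

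For $\kappa\le\alpha_0n^2$ the peak is thus at the mutation rate $\chi^*/n\approx1.4003/\sqrt\kappa$.

**Lemma 3.2.** *For $0<s\le n$,*
$$\Pr\big(n|Y-\ell(\chi)|>s\big)\le C\exp\big(-cs^2/(\nu(\chi)+s)\big).$$

### 3.1 Analysis of ParamRLS-F Tuning for LO

In units of fitness, the two best configurations differ by $n\gamma$, and the noise in a run has order $\sqrt{1+n\bar\alpha}$. Our main theorem shows that the ratio of these quantities decides whether tuning succeeds.

The landscape ignores lower-order terms, which we account for by
$$\eta=\begin{cases}n^{-1/2}&\text{if }|\ell(\chi_{\rm opt})-1|\le n^{-1/3},\\ n^{-1}&\text{otherwise.}\end{cases}$$
The first case arises only when $\kappa$ is within $O(n^{5/3})$ of the smallest expected optimisation time on the grid.

**Theorem 3.3.** *There are constants $c,C,C_0>0$, depending only on $\phi$, such that the following holds for all $\kappa\ge1$, all $r\ge1$ and polynomially bounded $d$. Put*
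$$\gamma_0=\frac{C_0\,\bar\alpha\,\eta}{d},\qquad \rho=\frac{r\,n^2\max\{\gamma,\gamma_0\}^2}{1+n\bar\alpha}.$$

1. *Suppose $\gamma\ge\gamma_0$. Then $\chi_{\rm opt}$ wins a comparison against any other grid value with probability at least $1-e^{-c\rho}$. Of any two neighbours, the one closer to $\chi_{\rm opt}$ wins with at least this probability. If also $\ell(\chi_{\rm opt})\ge1$, then $\chi_{\rm opt}$ is the unique grid value with the smallest expected optimisation time.*
2. *Suppose $\gamma\ge\gamma_0$ and $\rho\ge C$. Then ParamRLS-F reaches $\chi_{\rm opt}$ after at most $2d\phi(1+3e^{-c\rho})$ comparisons in expectation. After $N\ge4d\phi$ comparisons, it returns a different value with probability at most*
$$5e^{-c\rho}+(4/5)^{N-4d\phi}.$$
3. *For every $\gamma$ and every $N$, the value returned after $N$ comparisons differs from $\chi_{\rm opt}$ with probability at least $e^{-C(1+\rho)}$.*

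To prove the theorem we study one run and then one comparison. Let $a\ne b$ be grid values with $\ell(a)\ge\ell(b)$, and let $\nu=\nu(\max\{a,b\})$. Put $\eta_a=n^{-1/2}$ if $|\ell(a)-1|\le n^{-2/5}$, and $\eta_a=1/n$ otherwise. Define the *signal* $A$, the *error scale* $B$ and the *advantage* $W$ by
$$A=\frac{n\min\{1,\ell(a)-\ell(b)\}}{\sqrt{1+\nu}},\qquad B=\frac{n\bar\alpha\,\eta_a|a-b|}{\sqrt{1+\nu}},\qquad W=\Pr(Z_a>Z_b)-\Pr(Z_a<Z_b).$$

**Lemma 3.4.** *For every constant $A_1$ there are $c,C>0$ such that $A\le A_1$ implies*
$$cA-CB\le W\le C(A+B).$$

The point is that the error is proportional to $|a-b|$. The two configurations deviate from their normal approximations in almost the same way, so the deviations largely cancel. Combining this with tail bounds gives the error probability of a comparison.

**Lemma 3.5.** *Let $P$ be the probability that $b$ wins a comparison against $a$.*

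1. *If $A\ge CB$ for a sufficiently large constant $C$, then $P\le\exp(-crA^2)$.*
2. *If $a$ and $b$ are neighbours, then $P\ge\exp\big(-C(1+r(A+B)^2)\big)$.*

**Proof of Theorem 3.3.** *Part 1.* Let $(a,b)$ be one of the pairs in the statement, with $a$ the claimed winner. Lemma 3.1(3) gives
$$\ell(a)-\ell(b)\ge c\gamma d|a-b|\ge cC_0\bar\alpha\eta|a-b|.\tag{6}$$
Since $\gamma=O(1)$ and $\nu\le\phi n\bar\alpha$, the first inequality yields $rA^2\ge c\rho$.

If $\eta_a\le\eta$, then (6) gives $A\ge CB$ once $C_0$ is large. If $\eta_a>\eta$, then $\ell(\chi_{\rm opt})-\ell(a)\ge n^{-1/3}/2$, so some drop between $\chi_{\rm opt}$ and $a$ is at least $n^{-1/3}/(2d\phi)$. Hence $\ell(a)-\ell(b)\ge cn^{-1/3}/d$, and again $A\ge CB$. In both cases Lemma 3.5(1) applies.

Now let $a=\chi_{\rm opt}$ and $\ell(a)\ge1$, so that $\bar\alpha\ge\alpha_0$. By (2), (3) and (6),
$$\Lambda_{ab}(1)=\Lambda_{ab}(\ell(a))\ge\ell(a)-\ell(b)\ge cC_0|a-b|/n.$$
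For large $C_0$, (5) then gives $\mu_n(b)>\mu_n(a)$.

*Part 2.* Put $\beta=e^{-c\rho}$. We may assume $\beta\le1/15$. Let $X_t\le d\phi$ be the number of grid steps to $\chi_{\rm opt}$ after $t$ comparisons. If $X_t>0$, it decreases by one with probability at least $(1-\beta)/2$ and increases by one with probability at most $\beta/2$. By additive drift [10], the expected time to reach $0$ is at most $2d\phi/(1-2\beta)\le2d\phi(1+3\beta)$.

Let $V_t=2^{X_t}-1$. If $X_t>0$, then $\mathrm E[2^{X_{t+1}}\mid X_t]\le\frac34(1+\beta)2^{X_t}\le\frac45 2^{X_t}$. If $X_t=0$, then $\mathrm E[V_{t+1}\mid X_t]\le\beta$. Therefore $\mathrm EV_{t+1}\le\frac45\mathrm EV_t+\beta$, and
$$\Pr(X_N>0)\le\mathrm EV_N\le5\beta+2^{d\phi}(4/5)^N\le5\beta+(4/5)^{N-4d\phi}.$$

*Part 3.* By unimodality, some neighbour $b$ of $a=\chi_{\rm opt}$ has $\ell(a)-\ell(b)=\gamma$. Since $\chi^*>1$ and $1\in\mathcal G$, we have $a\ge1$ and so $\nu=\Theta(n\bar\alpha)$. Also $\eta_a\le\eta$. Hence $r(A+B)^2=O(\rho)$.

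By Lemma 3.5(2), a step from $a$ leaves $a$ with probability at least $\frac12e^{-C(1+\rho)}$. A step from any other value avoids $a$ with probability at least $1/2$, as does the initialisation. Applying this to the last step proves the claim. ∎

### 3.2 Analysis of Fixed and Fine Grids

We now evaluate $\rho$. Call $\alpha$ a *switching constant* if two neighbours have the same value of $\ell$ for this $\alpha$.

**Corollary 3.6.** *Let $d$ and $r$ be constants, and run ParamRLS-F for at least $n^{\Omega(1)}$ comparisons. Each pair of neighbours $a<b$ with $g(a)<g(b)$ has exactly one switching constant $\alpha_{ab}$, and there are no others. The value $\chi_{\rm opt}$ is returned w.o.p. if and only if, for some constant $\varepsilon>0$,*
$$\kappa\ge n^{1+\varepsilon}\qquad\text{and}\qquad|\kappa-\alpha_{ab}n^2|\ge n^{3/2+\varepsilon}\ \text{ for all such pairs.}$$
*In that case it is reached within $2d\phi+\exp(-n^{\Omega(1)})$ expected comparisons. The first condition alone ensures that one of the two best values is returned w.o.p. If instead $r\ge n^{2+\varepsilon}$, the second condition alone ensures that $\chi_{\rm opt}$ is returned w.o.p.*

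**Proof.** Let $a<b$ be neighbours. By (2), (3) and Lemma 3.1(1),
$$\ell(a)-\ell(b)=\Theta\big(\bar\alpha\,\Lambda_{ab}(\ell(a))\big).$$
The function $\Lambda_{ab}$ starts at $-\ln(b/a)<0$. It has derivative $\Theta(1)$ on $(0,1)$ and equals $\ln(g(b)/g(a))$ on $[1,\infty)$. This last value is nonzero, because $g(a)=g(b)$ would make $e^{1/d}$ algebraic.

So $\Lambda_{ab}$ has a zero exactly if $g(a)<g(b)$, and the zero is then unique and simple. As a function of $\alpha$, $\ell(a)$ increases from $0$ to $\infty$ with positive derivative. This proves the claim about switching constants. With Lemma 3.1(3) it also gives
$$\gamma=\Theta\big(\min\{\bar\alpha,\ \min\nolimits_{a,b}|\alpha-\alpha_{ab}|\}\big).$$

If $\alpha$ is below a small constant, then $\gamma\ge\gamma_0$ and $\rho=\Theta\big(r(\kappa/n)^2/(1+\kappa/n)\big)$. Otherwise $\gamma_0=O(n^{-1/2})$ and $\rho=\Theta(rn\max\{\gamma,\gamma_0\}^2)$. All claims about $\chi_{\rm opt}$ now follow from Theorem 3.3.

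Finally, if $\alpha$ is within a small constant of $\alpha_{ab}$, then $a$ and $b$ are the two best values. Every other pair of neighbours has $A=\Omega(\sqrt n)$ and $B=O(1)$. The proof of Theorem 3.3(2) then applies to the distance from $\{a,b\}$, with $\beta=e^{-\Omega(n)}$. ∎

For $d=10$ and $\phi=3$ there are fourteen switching constants, the largest being about $0.721$. They account for the fourteen gaps between the rows of Table 1 in [7].

**Corollary 3.7.** *Suppose $\chi^*\le\phi$, $d\to\infty$ and $d=o(1/\eta)$. Then $\rho=O(rn/d^4)$. Hence, if $d\ge(rn)^{1/4}$, ParamRLS-F fails to return $\chi_{\rm opt}$ with probability $\Omega(1)$ after any number of comparisons.*

*Suppose also that $\chi^*$ is within $(1/2-\delta)/d$ of a grid value, for a constant $\delta>0$. Then $\gamma\ge\gamma_0$ and $\rho=\Theta(rn/d^4)$. Hence, if $d\le(rn)^{1/4}n^{-\varepsilon}$ for a constant $\varepsilon>0$, then $\chi_{\rm opt}$ is returned w.o.p. after $4d\phi+n^\varepsilon$ comparisons.*

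**Proof.** The assumptions give $\bar\alpha=\Theta(1)$ and $\gamma_0=o(d^{-2})$. The function $\chi\bar\ell(\chi)=\min\{\chi,\ln(1+2\alpha\chi^2)\}$ equals $u$ at $\chi^*$ and has slope $O(1)$ near it. By Lemma 3.1(2), $\ell(\chi^*)-\ell(\chi)=O(d^{-2})$ whenever $|\chi-\chi^*|\le2/d$. So $\gamma=O(d^{-2})$.

For the second part, let $a$ be the grid value nearest to $\chi^*$ and let $b$ be a neighbour. Then $\bar\ell(a)=u/\chi^*+O(d^{-2})$. Expanding $\ln g$ at $u$, where its second derivative is positive, gives
$$\Lambda_{ab}(\ell(a))=\ln g(b\bar\ell(a))-\ln g(a\bar\ell(a))=\Theta\big((b-\chi^*)^2-(a-\chi^*)^2\big)+O(d^{-3})=\Theta(d^{-2}).$$
By (3), $a=\chi_{\rm opt}$ and $\gamma=\Theta(d^{-2})$. Now apply Theorem 3.3. ∎

### 3.3 Analysis of the Limit for Arbitrarily Many Runs

For large cutoff times, Corollary 3.7 shows that additional runs let ParamRLS-F minimise the expected optimisation time on grids with $d=o(n)$. This range cannot be extended beyond order $n$.

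**Theorem 3.8.** *Let $\phi\ge2$ and $\kappa\ge(\alpha_0+\varepsilon)n^2$ for a constant $\varepsilon>0$. There is a constant $C$ such that the following holds for $Cn\le d\le\mathrm{poly}(n)$. If $a$ minimises the expected optimisation time on $\mathcal G$, then $a$ is more likely to lose than to win a run against $a+1/d$. For every $r$ and every number of comparisons, ParamRLS-F returns $a$ with probability at most $3/4$.*

The reason is that counting wins tests the median of the difference of two optimisation times. On such a fine grid, the skewness of this difference outweighs its mean.

## 4 Conclusions

We have extended the LeadingOnes theorem of [7] to all cutoff times and to polynomially fine grids, and proved a matching converse. Cutoff time, grid spacing and number of runs act through a single signal-to-noise ratio. For large cutoff times, the finest spacing that ParamRLS-F resolves has order $\max\{(rn)^{-1/4},1/n\}$.

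Two questions remain. As in [7], the upper end $\phi$ of the parameter range is constant, and we have not treated growing ranges. Also, for cutoff times very close to the optimal expected runtime our error scale $\eta$ is $n^{-1/2}$, and we have not shown that this is necessary.

## References

[1] S. Böttcher, B. Doerr, F. Neumann. Optimal fixed and adaptive mutation rates for the LeadingOnes problem. *PPSN XI*, 2010, 1–10.

[2] B. Doerr. Better runtime guarantees via stochastic domination. arXiv:1801.04487, extended version, 2019.

[3] B. Doerr, T. Jansen, C. Witt, C. Zarges. A method to derive fixed budget results from expected optimisation times. *GECCO 2013*.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[5] G. T. Hall. *A Framework for the Runtime Analysis of Algorithm Configurators*. PhD thesis, University of Sheffield, 2021.

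[6] G. T. Hall, P. S. Oliveto, D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. *GECCO 2019*, 907–915.

[7] G. T. Hall, P. S. Oliveto, D. Sudholt. Analysis of the performance of algorithm configurators for search heuristics with global mutation operators. *GECCO 2020*. arXiv:2004.04519.

[8] G. T. Hall, P. S. Oliveto, D. Sudholt. Fast perturbative algorithm configurators. *PPSN XVI*, 2020. arXiv:2007.03336.

[9] G. T. Hall, P. S. Oliveto, D. Sudholt. On the impact of the performance metric on efficient algorithm configuration. *Artificial Intelligence* 303 (2022), 103629.

[10] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127 (2001), 57–85.

[11] H.-K. Hwang, A. Panholzer, N. Rolin, T.-H. Tsai, W.-M. Chen. Probabilistic analysis of the (1+1)-evolutionary algorithm. *Evolutionary Computation* 26 (2018). arXiv:1409.4955.

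[12] R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination: approximately optimal algorithm configuration with runtime guarantees. *IJCAI 2017*, 2023–2031.

[13] T. Kötzing, C. Witt. Improved fixed-budget results via drift analysis. *PPSN XVI*, 2020. arXiv:2006.07019.

[14] V. Ladret. Asymptotic hitting time for a simple evolutionary model of protein folding. *Journal of Applied Probability* 42 (2005).

[15] Y. Pushak, H. H. Hoos. Algorithm configuration landscapes: more benign than expected? *PPSN XV*, 2018, 271–283.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Omitted Proofs from Section 3

We write $p_a=a/n$ and $p_b=b/n$.

### A.1 Proof of Lemma 3.1

We have $\bar\ell(\chi)=\min\{1,\ln(1+2\alpha\chi^2)/\chi\}$. If $\alpha\chi\le1$, the logarithm is $\Theta(\alpha\chi^2)$. Otherwise it is at least $\ln(1+2\chi)\ge c\chi$. So $\bar\ell=\Theta(\min\{1,\alpha\chi\})$, which is part 1.

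Differentiating $h(\chi,\ell(\chi))=\alpha$ and using (2) gives $\chi\ell'=\Theta(-\bar\ell\,\psi(\chi\bar\ell))$ wherever $g(\chi)\ne\alpha$. Also $\psi(x)=\Theta(x-u)$. The function $\chi\bar\ell(\chi)=\min\{\chi,\ln(1+2\alpha\chi^2)\}$ is strictly increasing and equals $u$ at $\chi^*$. This proves part 2.

Drops are $O(1)$ because $|\ell'|=O(1/\chi)$ and neighbours have ratio at most $2$. On either side of $\chi_{\rm opt}$, every grid cell after the first lies entirely on that side of $\chi^*$. Left of $\chi^*$, the expression in part 2 is positive and grows as $\chi$ decreases. Right of $\chi^*$ it is negative, its first factor is $\Theta(\bar\alpha)$, and its second factor grows in absolute value. So the outward rate of decrease on any cell is at least $c$ times that at any point of an earlier cell. Integrating proves part 3. ∎

### A.2 Proof of Lemma 3.2

For $y>0$ put $k(y)=\lceil n\bar y\rceil$ and $t(y)=\kappa e^{\bar y-y}$. By the definition of the score,
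$$Y\ge y\iff T_{k(y)}\le t(y).\tag{7}$$
We have $\chi\,\partial_yh=\Theta(e^{y-\bar y})$. For $|y-\ell(\chi)|=O(1)$, (4) therefore gives
$$p\big(t(y)-\mu_{k(y)}\big)=ne^{\bar y-y}\chi\big(h(\chi,\ell)-h(\chi,y)\big)+O(1)=\Theta\big(n(\ell-y)\big)+O(1).\tag{8}$$

The lemma is trivial for bounded $s$. For larger $s$ take $y=\ell\pm s/n$, noting that the lower tail is empty if $y\le0$. By (7) and (8), each tail event forces $p|T_{k(y)}-\mu_{k(y)}|\ge cs$. Since $k(y)=O(\nu(\chi)+s)$, the claim follows from (1). ∎

### A.3 Proof of Lemma 3.4

We begin with a version of the Berry–Esseen theorem for differences. Put
$$\lambda=|\ln(a/b)|,\qquad\Delta_k=\frac{\mu_k(b)-\mu_k(a)}{\sigma_k(a)},\qquad
\Psi_k(t)=\Phi\Big(\frac{t-\mu_k(a)}{\sigma_k(a)}\Big)-\Phi\Big(\frac{t-\mu_k(b)}{\sigma_k(b)}\Big).$$

**Lemma A.1.** *Let $\lambda=O(1)$, $cn\le k\le n$ and $R_k=(\lambda+|\Delta_k|)/\sqrt n$. Then $\Psi_k'=O(p_aR_k)$ everywhere, and for all integers $t$,*
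$$\Pr\nolimits_a(T_k\le t)-\Pr\nolimits_b(T_k\le t)=\Psi_k(t)+O(R_k).$$

**Proof.** The derivative $\Psi_k'$ is a difference of two normal densities. Their standard deviations are $\Theta(\sqrt n/p_a)$ and have ratio $e^{O(\lambda)}$, and their means differ by $|\Delta_k|\sigma_k(a)$. This gives the first claim.

Let $\chi$ range between $a$ and $b$, and write $\partial=\chi\,\partial_\chi$. The characteristic function of $D_j$ is
$$f_j(\omega)=\frac12+\frac1{2(1+w)},\qquad w=\frac{e^{-\mathrm i\omega}-1}{q_j}.$$
Here $\partial w=O(|w|)$, and $|1+w|^2=1+(1-q_j)|w|^2$ for real $\omega$. For $0<\omega\le\pi$ it follows that
$$|f_j|\le\exp(-c\min\{1,\omega^2/p_a^2\}),\qquad|\partial f_j|=O(p_a/\omega).\tag{9}$$

Let $f=\prod_{j<k}f_j$, $v=\omega\sqrt n/p_a$ and $\omega_0=\delta p_a$ for a small constant $\delta$. On a complex disc of radius $cp_a$, both $\ln f_j$ and $\partial\ln f_j$ are analytic and bounded. Let $K_k$ be the third cumulant of $T_k$. By Cauchy's estimates, for $0\le\omega\le\omega_0$,
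$$\ln f=\mathrm i\mu_k\omega-\tfrac12\sigma_k^2\omega^2-\tfrac{\mathrm i}6K_k\omega^3+\mathcal E,\qquad|\mathcal E|+|\partial\mathcal E|=O(v^4/n),\tag{10}$$
and $(|K_k|+|\partial K_k|)\,\omega^3=O(v^3/\sqrt n)$.

For $x\in\mathbb Z+\frac12$, the Dirichlet kernel gives
$$\operatorname{sgn}x=\frac1\pi\int_0^\pi\frac{\sin x\omega}{\sin(\omega/2)}\,d\omega.\tag{11}$$
With $t'=t+1/2$, this and the Gaussian inversion formula yield
$$\Pr(T_k\le t)=\frac12-\frac1\pi\int_0^\pi\frac{\operatorname{Im}(e^{-\mathrm i\omega t'}f)}{2\sin(\omega/2)}\,d\omega,$$
$$\Phi\Big(\frac{t'-\mu_k}{\sigma_k}\Big)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}e^{\mathrm i\omega(\mu_k-t')-\sigma_k^2\omega^2/2}}{\omega}\,d\omega.$$

Consider first the range $\omega>\omega_0$. There (9) gives $|\partial f|\le e^{-cn}p_a/\omega$. The Gaussian numerator has $\partial$-derivative $O((\sqrt n\,v+v^2)e^{-cv^2})$, and $v>\delta\sqrt n$. So this part of each integral changes by $O(\lambda e^{-cn})$ between $\chi=a$ and $\chi=b$.

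On $[0,\omega_0]$ the two integrands differ by $\operatorname{Im}\big(e^{\mathrm i\omega(\mu_k-t')}G\big)/\omega$, where
$$G=e^{-\mathrm i\mu_k\omega}f\cdot\frac{\omega/2}{\sin(\omega/2)}-e^{-\sigma_k^2\omega^2/2}.$$
For small $\delta$, the last two terms of $\ln f$ in (10) are together at most $\sigma_k^2\omega^2/4$ in modulus. Hence $|G|+|\partial G|=O(n^{-1/2}ve^{-cv^2})$. Between $a$ and $b$, the factor $e^{\mathrm i\omega(\mu_k-t')}$ changes by $O(v|\Delta_k|)$. Its product with $G$ therefore changes by $O(R_k\,ve^{-cv^2})$.

Integrating against $d\omega/\omega=dv/v$ proves the second claim with $\Psi_k(t')$ in place of $\Psi_k(t)$. The first claim allows us to replace $t'$ by $t$. ∎

We now prove Lemma 3.4 in two cases.

**Case 1: $\nu\le n/(16\phi)$.** For $\chi\le\max\{a,b\}$ we have $\ell(\chi)\le2\alpha\chi\le1/(8\phi)$, and $\ell'(\chi)=\Theta(\alpha)$ by Lemma 3.1(2). Hence $a>b$. With $\delta=p_a-p_b$,
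$$A=\Theta\big(\kappa\delta/\sqrt{1+\nu}\big).$$
We show that $W=\Theta(A)$.

Let $L=\lfloor n/(4\phi)\rfloor$. By Lemma 3.2, either execution reaches fitness $L$ only with probability $e^{-\Omega(n)}$. This is $o(A)$, as $d$ is polynomial. We may therefore let the levels continue for ever, with $q_j=q_{L-1}$ for $j\ge L$. For $j<L$ we have $dq_j/dp=(1-p)^{j-1}(1-(j+1)p)\in[1/2,1]$. So on all levels
$$q_j\ge3p/4,\qquad\delta/2\le q_j(a)-q_j(b)\le\delta.$$

*Upper bound.* The advantage is at most twice the total variation distance between the two fitness processes. These differ only in their improvement probabilities, so a step-by-step coupling bounds the distance by $\kappa\delta$. By the chain rule, the relative entropy of the $b$-process with respect to the $a$-process is $O(\kappa\delta^2/p_a)=O((\kappa\delta)^2/\nu)$. Pinsker's inequality then bounds the distance by $O(\kappa\delta/\sqrt\nu)$. Together these give $W=O(A)$.

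*Lower bound.* Generate the $b$-process as follows. Each iteration is a *tick* with probability $p_b$, and a tick at level $j$ causes an improvement with probability $q_j(b)/p_b\in[3/4,1]$. The fitness values after successive ticks form a Markov chain that is independent of the tick times. Let $Z,Z'$ be independent outcomes of this process, with fitness values $F,F'$.

Add random extra ticks to the second execution, raising the tick probability to $p_b+\delta/2$, and use the same Markov chain. The new outcome $Z^+$, with fitness $F^+$, satisfies $Z^+\ge Z'$. The new improvement probabilities are at most $q_j(a)$. An outcome is a decreasing function of the $D_j$, so $Z_a$ stochastically dominates $Z^+$. Since $Z'$ has advantage zero over $Z$,
$$W\ge\Pr(Z'\le Z<Z^+)\ge\Pr(Z'\le Z,\ F<F^+).$$

By Markov's inequality, the second execution has at most $\kappa/2$ original ticks, except with probability $O(1/n)$. Conditional on any such execution and on $Z$, the gain $F^+-F'$ dominates $J\sim\mathrm{Bin}(\lceil\kappa/2\rceil,\delta/4)$.

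By Lemma 3.2, $F$ lies in an interval of length $O(\sqrt{1+\nu})$ with probability at least $1/2$. Cut this interval into pieces of $m\ge1$ consecutive integers. Symmetry and the Cauchy–Schwarz inequality give
$$\Pr(Z'\le Z,\ F-F'<m)\ge\tfrac12\Pr(|F-F'|<m)\ge c\min\{1,m/\sqrt{1+\nu}\}.$$
The right side is $\Omega(n^{-1/2})$, so it absorbs the $O(1/n)$ exception. Thus $W\ge c\,\mathrm E\min\{1,J/\sqrt{1+\nu}\}$. A binomial variable satisfies $\Pr(J\ge\max\{1,\mathrm EJ/2\})\ge c\min\{1,\mathrm EJ\}$. Hence $W\ge c\min\{1,A\}=\Omega(A)$.

**Case 2: $\nu>n/(16\phi)$.** Now $A\le A_1$ gives $\ell(a)-\ell(b)=O(n^{-1/2})$, and both values are at least $c$ by Lemma 3.1(1). By (3), $\Lambda_{ab}(\ell(b))=\Theta(A/\sqrt n)$. Since $\psi(x)=-1+O(x)$, we also have $\Lambda_{ab}=\ln(a/b)+O(1)$. So $\lambda=O(1)$. Moreover $\lambda\ge1/(d\phi)$, so errors of size $\exp(-n^{\Omega(1)})$ are $O(\lambda/\sqrt n)$.

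*Step 1: the tie-breaking rule.* Let $S_\chi(z)=\Pr(Z_\chi>z)+\Pr(Z_\chi\ge z)$. Since $\mathrm E S_b(Z_b)=1$,
$$W=\mathrm E[S_a(Z_b)-S_b(Z_b)].$$

Fix $z=(k,-t)$ with $cn\le k<n$ and $t\le\kappa$. The event $Z\ge z$ says that $T_{k+1}\le\kappa$ or $T_k\le t$. Equivalently, $T_k\le\kappa-M$, where $M=\min\{D_k,\kappa-t\}$ is independent of $T_k$. With $H_\chi(s)=\Pr_\chi(T_k\le s)$,
$$\Pr(Z_a\ge z)-\Pr(Z_b\ge z)=\mathrm E_a\big[(H_a-H_b)(\kappa-M)\big]+(\mathrm E_a-\mathrm E_b)\big[H_b(\kappa-M)-H_b(\kappa)\big].$$
The first term is $\Psi_k(\kappa)+O(R_k)$, by Lemma A.1 and $\mathrm E_aM=O(1/p_a)$.

In the second term, the bracket is $O((1+p_aD_k)/\sqrt n)$ by (1). Differentiating the law in Lemma 2.1 gives $\partial\Pr(D_k=m)=O(1+pm)\Pr(D_k=m)$. Hence
$$\sum_m(1+p_am)\,\big|\Pr\nolimits_a(D_k=m)-\Pr\nolimits_b(D_k=m)\big|=O(\lambda),$$
and the second term is $O(R_k)$.

For $k=n$ the event $Z\ge z$ is $T_n\le t$, and Lemma A.1 applies directly. The event $Z>z$ is handled by replacing $t$ with $t-1$.

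Let $F$ and $Y$ belong to the outcome $Z_b$, and define
$$\zeta_\chi(y)=\frac{t(y)-\mu_{n\bar y}(\chi)}{\sigma_{n\bar y}(\chi)},\qquad I=[\ell(b)-c_1,\ \ell(b)+c_1],$$
with $c_1$ a small constant. We have shown that, whenever $Y\in I$,
$$S_a(Z_b)-S_b(Z_b)=2\Phi(\zeta_a(Y))-2\Phi(\zeta_b(Y))+O(R_F).\tag{12}$$
By Lemma 3.2, $\Pr(Y\notin I)=e^{-\Omega(n)}$.

*Step 2: a change of variable.* For $y\in I$ and $\chi$ between $a$ and $b$, we have $p\,t(y)/n=\Theta(1)$. By (4), on each side of $y=1$ the function $\zeta_\chi(y)/\sqrt n$ has bounded derivatives up to order three in $(\ln\chi,y)$.

For $\chi=b$, the scaled numerator $p(t(y)-\mu_{n\bar y})/n$ is $O(1/n)$ at $y=\ell(b)$ and has derivative $-\Theta(1)$. So $\zeta_b(\ell(b))=O(n^{-1/2})$, and $\zeta_b'=-\Theta(\sqrt n)$ on $I$ if $c_1$ is small. We may therefore define a continuous function $Q$ on $\zeta_b(I)$ by
$$Q(\zeta_b(y))=\zeta_a(y)-\zeta_b(y).$$
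The derivative bounds give $Q'=O(\lambda)$ and $Q''=O(\lambda/\sqrt n)$, except at the point corresponding to $y=1$. Directly from the definitions,
$$Q(\zeta_b(y))=\Delta_{n\bar y}+O(\lambda|\zeta_b(y)|).\tag{13}$$

Put $\Delta=Q(0)$ and $\theta=Q'(0+)=O(\lambda)$. Taking $y=\ell(b)$ in (13), and using (5) and $\mu_{n\bar y}/\sigma_{n\bar y}=\Theta(\sqrt n)$, we get
$$\Delta=\Theta(A)+O(\lambda/\sqrt n).\tag{14}$$

Let $\xi=\zeta_b(Y)$ if $Y\in I$, and $\xi=0$ otherwise. By (1) and (7), the distribution function of $\xi$ is within $O(n^{-1/2})$ of $\Phi$. By Lemma 3.2, $\mathrm E\xi^2=O(1)$. By (13), the error in (12) has expectation $O((|\Delta|+\lambda)/\sqrt n)$.

*Step 3: linearisation.* If $\eta_a=1/n$, then $|\ell(b)-1|\ge n^{-2/5}/2$. By Lemma 3.2, $Y$ then lies on the same side of $1$ as $\ell(b)$ w.o.p. On that event $Q(\xi)=\Delta+\theta\xi+O(\lambda\xi^2/\sqrt n)$. If $\eta_a=n^{-1/2}$, we use $Q(\xi)=\Delta+\theta\xi+O(\lambda|\xi|)$ instead. In both cases
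$$W=2\,\mathrm E\big[\Phi((1+\theta)\xi+\Delta)-\Phi(\xi)\big]+O\big(|\Delta|/\sqrt n+\sqrt n\,\eta_a\lambda\big).$$

The function of $\xi$ in the bracket has total variation $O(|\theta|+|\Delta|)$. Integration by parts shows that replacing $\xi$ by a standard normal variable costs $O((\lambda+|\Delta|)/\sqrt n)$. The main term then becomes
$$2\Phi\Big(\frac{\Delta}{\sqrt{1+(1+\theta)^2}}\Big)-1=\Theta(\Delta),$$
as $\Delta$ and $\theta$ are bounded. With (14), $W=\Theta(A)+O(\sqrt n\,\eta_a\lambda)$.

If $\max\{a,b\}\ge1$, then $\lambda=O(|a-b|)$. Since $\bar\alpha=\Theta(1)$ and $\nu=\Theta(n)$, the error is then $O(B)$. Otherwise Lemma 3.1(2) gives $A=\Omega(\sqrt n\,\lambda)$, and the error is $o(A)$. ∎

### A.4 Proof of Lemma 3.5

*Part 1.* Apply Lemma 3.2 to both configurations with $s=A\sqrt{1+\nu}/3$, which is $O(\nu)$ by Lemma 3.1(1). This shows that $a$ fails to win a given run with probability $q\le Ce^{-cA^2}$.

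For $b$ to win the comparison, $a$ must fail in at least half the runs. So $P\le2^rq^{r/2}\le e^{-crA^2}$ when $A$ exceeds a large constant $A_1$. If $A\le A_1$, Lemma 3.4 and $A\ge CB$ give $W\ge cA$. Hoeffding's inequality then yields $P\le e^{-rW^2/2}\le e^{-crA^2}$.

*Part 2.* Let $p_+$ and $p_-$ be the probabilities that $a$ and $b$, respectively, win a run. We first show
$$p_-\ge e^{-C(1+A^2)}.\tag{15}$$

If $\nu$ is bounded, Lemma 3.2 shows that $a$ ends below some constant fitness with probability at least $1/2$. With constant probability $b$ starts above that fitness, which proves (15).

So let $\nu$ exceed a large constant. Put $y=\ell(b)-C_1\sqrt\nu/n$, with the constant $C_1$ chosen by Lemma 3.2 so that $\Pr(Y_b\ge y)\ge1/2$. Neighbours have ratio at most $2$, so $k=k(y)=\Theta(\nu)$ and $A=O(\sqrt k)$. Also $\ell(a)-\ell(b)=O(1)$. By (7) and (8), $Y_a<y$ holds whenever
$$p_a(T_k-\mu_k(a))\ge C_2(1+A)\sqrt k,\tag{16}$$
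for a suitable constant $C_2$.

For any constant $C_3$, a sum of $j\ge1$ of the variables $p_aD_i$ exceeds its mean by $C_3\sqrt j$ with probability at least some $c(C_3)>0$. For large $j$ this follows from the Berry–Esseen theorem. For bounded $j$ it follows from $\Pr(p_aD_i\ge x)\ge e^{-2x}/2$.

Split the $k$ summands into $m=\min\{k,\lceil1+A^2\rceil\}=\Theta(1+A^2)$ blocks, each of size at least $k/(2m)$. With probability at least $c(C_3)^m$, every block has such an excess. The total excess is then at least $C_3\sqrt{km/2}$, which implies (16) for large $C_3$. This proves (15).

If $A>1$, then $P\ge p_-^r\ge e^{-2CrA^2}$. If $W\le0$, then $P\ge1/2$. It remains to treat $A\le1$ and $W>0$, where $p_+>p_-\ge c$.

Consider the symmetric law for a run in which both winning probabilities equal $(p_++p_-)/2$. Its relative entropy with respect to the true law is
$$\frac{p_++p_-}2\,\ln\Big(1+\frac{W^2}{4p_+p_-}\Big)=O(W^2).$$
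Under the symmetric law, $b$ wins the comparison with probability $1/2$. The data processing inequality gives $-\frac12\ln(4P(1-P))\le CrW^2$. Hence $P\ge\frac14e^{-2CrW^2}$, and $W=O(A+B)$ by Lemma 3.4. ∎

### A.5 Proof of Theorem 3.8

By (4), $\mu_n(\chi)=n^2g(\chi)(1+O(1/n))$. Near $u$, the first two derivatives of $\mu_n/n^2$ are within $O(1/n)$ of those of $g$. So $\mu_n$ is strictly convex there with minimiser $u+O(1/n)$, and $a$ is within $1/d$ of this minimiser. For $b=a+1/d$ we obtain
$$0\le\mu_n(b)-\mu_n(a)=O(n^2/d^2).$$

The third cumulant of $D_j$ is a cubic polynomial in $1/q_j$ with leading coefficient $3-\frac32+\frac14=\frac74$. Summing as in (4) gives, near $u$,
$$\frac{K_n(\chi)}{n^4}=\frac{7(e^{3\chi}-1)}{12\chi^4}+O(1/n),$$
where the error also has derivative $O(1/n)$. The logarithmic derivative of the main term exceeds $3-4/\chi$, which is positive at $u$ because $u>4/3$. Hence $K_n(b)-K_n(a)=\Theta(n^4/d)$.

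By (1), both executions reach the optimum within the cutoff time with probability $1-e^{-\Omega(n)}$. Up to this error, the advantage $W$ of $a$ over $b$ is $\mathrm E\operatorname{sgn}(T_n^{(b)}-T_n^{(a)})$. Averaging (11) at $x\pm\frac12$ shows that, for integers $x$,
$$\operatorname{sgn}x=\frac1\pi\int_0^\pi\sin(x\omega)\cot(\omega/2)\,d\omega.$$

Let $f^{(a)},f^{(b)}$ be the characteristic functions of the two optimisation times, and let $v$ and $\omega_0$ be as in the proof of Lemma A.1. By (9),
$$W=\frac1\pi\int_0^{\omega_0}|f^{(a)}f^{(b)}|\,\sin\vartheta\,\cot(\omega/2)\,d\omega+O(e^{-cn}),$$
where $\vartheta=\operatorname{Im}(\ln f^{(b)}-\ln f^{(a)})$. By (10), on this range $e^{-Cv^2}\le|f^{(a)}f^{(b)}|\le e^{-cv^2}$, and
$$\vartheta=O\Big(\frac{\sqrt n}{d^2}\,v\Big)-\Theta\Big(\frac{v^3}{d\sqrt n}\Big)+O\Big(\frac{v^4}{dn}\Big).$$

Use $\sin\vartheta\le\vartheta+\vartheta^2$ and $\cot(\omega/2)\,d\omega=\Theta(dv/v)$. For $d\ge n$ this gives
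$$W\le\frac{C\sqrt n}{d^2}-\frac c{d\sqrt n}+\frac C{dn}+O(e^{-cn}).$$
The right side is negative when $d/n$ exceeds a large constant and $d$ is polynomial. This proves the first claim.

Consequently, for every $r$, the value $b$ wins a comparison against $a$ with probability at least $1/2$. A step from $a$ thus leaves $a$ with probability at least $1/4$. A step from any other value avoids $a$ with probability at least $1/2$, as does the initialisation. So $a$ is returned with probability at most $3/4$. ∎
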